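# EXACT MOMENT CONDITIONS FOR NEAREST NEIGHBOR CLASSIFICATION WITH ENERGY-RANKED WAVELETS

Claude

*Autonomous unpublished manuscript*

Consider a random curve $X$ in $L_2([0,1])$ carrying a binary label. The wavelet nearest neighbor classifier of Berlinet, Biau, and Rouvière ranks the first $2^J$ coefficients by their energy in a training sample of size $n$, applies the $k$-nearest neighbor rule to the $d$ leading ones, and picks $(d,k)$ on a validation sample of size $m$. We let $J=J_n\to\infty$ with $(J_n+\log n)/m\to0$, and ask which moments of $\|X\|$ guarantee consistency. In general, a second moment does and no weaker moment does. If at least one coefficient has a density, the condition $\mathbf E\{\|X\|^2/\log\log(e^e+\|X\|)\}<\infty$ suffices. For such distributions it cannot be relaxed when $J_n\ge\log_2\log\log n+29$, whereas no moment is needed when $J_n\le\log_2\log\log n-2$. In the counterexamples the Bayes error is zero, while the best pair $(d,k)$ has expected error close to $1/2$ for infinitely many $n$.

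*AMS subject classifications:* Primary 62H30; secondary 62G20

*Keywords and phrases:* classification, functional data, wavelets, nearest neighbors, heavy tails, Stone's lemma, lower bounds

## 1. Introduction.

### 1.1. *Energy ranking in functional classification.*

A common way to classify curves is to keep a few of their coefficients in an orthonormal basis and pass them to a finite-dimensional rule. For nearest neighbors some such reduction is needed. Stone [14] proves that the $k$-nearest neighbor ($k$-NN) rule is universally consistent in $\mathbb R^d$; Cérou and Guyader [3], building on an example of Preiss [13], show that this fails in infinite dimension; Collins, Kumari, and Pestov [6] and Pestov [12] tie the failure to Nagata dimension.

Biau, Bunea, and Wegkamp [2] recover universal consistency by keeping the *first* $d$ coefficients and selecting $(d,k)$ by data-splitting. Fromont and Tuleau [8] study the penalty in this procedure, and Gadat, Gerchinovitz, and Marteau [9] bound its rate from below in a Gaussian model.

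Berlinet, Biau, and Rouvière [1] add a step that is well suited to sparse signals: the wavelets up to a resolution $J$ are first *reordered* by empirical energy. Clémençon and Depecker [5] use a similar filter for bipartite ranking, under conditions on the second moments of the coefficients. The consistency result of [1], Corollary 2.1, needs no moment condition. However, although the method allows $J$ to depend on $n$, that result concerns the iterated limit $\lim_J\lim_n$. The nearest neighbor version, called W-NN, is then said to be consistent as soon as $J/m\to0$ and $\log n/m\to0$ ([1], Example 1).

We determine how much of this survives when $J$ grows with $n$. There are three findings.

- For no sequence $J_n\to\infty$ is W-NN universally consistent. The weakest moment condition that guarantees consistency is $\mathbf E\|X\|^2<\infty$.
- If one coefficient has a density and $J_n\ge\log_2\log\log n+29$, the weakest such condition is given by the function $t^2/\log\log t$ instead of $t^2$.
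- If one coefficient has a density and $J_n\le\log_2\log\log n-2$, no moment is needed.

The positive assertions assume $J_n\to\infty$ and $(J_n+\log n)/m\to0$.

Heavy tails are known to harm nearest neighbor methods by distorting distances in high dimension (Chan and Hall [4]). The mechanism here is different. Rare large curves, far from all the others, push one essential coefficient down the ranking. Every candidate rule then either omits that coefficient or works in too many dimensions. Most of our work goes into finding how many dimensions are too many.

The next subsection fixes notation, and Section 2 states the results. Section 3 proves sufficiency under a density, through a version of Stone's lemma averaged over $k$. Section 4 constructs the counterexamples.

### 1.2. *The wavelet nearest neighbor rule.*

Let $\psi_1,\psi_2,\ldots$ be an orthonormal wavelet basis of $L_2([0,1])$, indexed as in [1]. Only orthonormality will be used. Let $(X_i,Y_i)$, $0\le i\le n+m$, be independent copies of a pair $(X,Y)$ in $L_2([0,1])\times\{0,1\}$. Index $0$ is the test pair, indices $1,\ldots,n$ form the training sequence, and the others form the validation sequence. Write $X_{ij}=\langle X_i,\psi_j\rangle$ and $\eta(x)=\mathbf P\{Y=1\mid X=x\}$, and let $L^*$ be the Bayes error. We put $[q]=\{1,\ldots,q\}$.

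For a finite set $S$ of indices, let $\|x\|_S^2=\sum_{j\in S}\langle x,\psi_j\rangle^2$, and let $g_{S,k}$ be the $k$-NN rule for this seminorm. Distance ties are broken by indices and voting ties in favor of $0$. Denote by $L_n(g_{S,k})$ its probability of error given the training sequence.

Rank the indices $j\le2^{J_n}$ by decreasing *energy* $\sum_{i=1}^nX_{ij}^2$, with ties broken by indices, and let $S_d$ consist of the first $d$. The rule W-NN is a minimizer $\hat g$ of the validation error among the $g_{S_d,k}$. Its error $L_{n+m}(\hat g)$ is at least

$$R_n=\min_{d\le2^{J_n},\,k\le n}L_n(g_{S_d,k}).$$

As in [1], Hoeffding's inequality also gives

$$\mathbf EL_{n+m}(\hat g)\le\mathbf ER_n+\sqrt{2\log(2^{J_n+1}n)/m}.$$

We say that W-NN is *consistent* if $\mathbf EL_{n+m}(\hat g)\to L^*$ as $n\to\infty$. Under the assumption

$$J_n\to\infty\quad\text{and}\quad(J_n+\log n)/m\to0,\tag{1.1}$$

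this is therefore equivalent to $\mathbf ER_n\to L^*$.

We use three classical facts.

- **(F1)** For fixed $S$, if $k\to\infty$ and $k/n\to0$, then $\mathbf EL_n(g_{S,k})$ tends to the Bayes error $L_S^*$ based on the coefficients in $S$ ([14]; [7], Theorem 6.4).
- **(F2)** A rule $\mathbf 1_{[\hat\eta>1/2]}$ has expected error at most $L^*+2\mathbf E|\hat\eta(X_0)-\eta(X_0)|$ ([7], Theorem 2.2).
- **(F3)** In a separable metric space, the distance from $X_0$ to its $k$-th nearest training point tends to $0$ in probability if $k/n\to0$ ([3], Proposition 2.1).

## 2. Moment conditions for consistency.

For a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$, let $\mathcal D(\Phi)$ be the class of distributions of $(X,Y)$ with $\mathbf E\Phi(\|X\|)<\infty$.

THEOREM 2.1. *Assume (1.1). Then W-NN is consistent for every distribution in $\mathcal D(\Phi)$ if and only if*

$$\liminf_{t\to\infty}\frac{\Phi(t)}{t^2}>0.\tag{2.1}$$

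A little regularity changes the answer. Let $\mathcal A$ be the class of distributions for which at least one coefficient $\langle X,\psi_j\rangle$ has a Lebesgue density. Nothing is assumed about the other coefficients or about $\eta$. Put

$$J_n^*=\log_2\log\log n.$$

THEOREM 2.2. *Assume (1.1).*

*(i) W-NN is consistent for every distribution in $\mathcal A$ such that*

$$\mathbf E\left\{\frac{\|X\|^2}{\log\log(e^e+\|X\|)}\right\}<\infty.\tag{2.2}$$

*(ii) If $J_n\le J_n^*-2$ for all large $n$, it is consistent for every distribution in $\mathcal A$.*

*(iii) If $J_n\ge J_n^*+29$ for all large $n$, it is consistent for every distribution in $\mathcal A\cap\mathcal D(\Phi)$ if and only if*

$$\liminf_{t\to\infty}\frac{\Phi(t)\log\log t}{t^2}>0.\tag{2.3}$$

The constants $2$ and $29$ have not been optimized, and we do not locate the transition between them. Necessity in both theorems follows from the next result. Since it concerns $R_n$, it applies to any method of selecting $(d,k)$ from the data, whatever the size of the validation sample.

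THEOREM 2.3. *Let $\varepsilon>0$, and suppose that either*

*(a) $J_n\to\infty$ and (2.1) fails, or*

*(b) $J_n\ge J_n^*+29$ for all large $n$ and (2.3) fails.*

*Then there is a distribution in $\mathcal D(\Phi)$ such that*

$$L^*=0\quad\text{and}\quad\limsup_{n\to\infty}\mathbf ER_n\ge\tfrac12-\varepsilon.$$

*In case (b), every finite family of its coefficients has a bounded joint density. If membership in $\mathcal D(\Phi)$ is replaced by the requirement that $\mathbf E\|X\|^p<\infty$ for all $0<p<2$, the same conclusions hold with $\liminf$ in place of $\limsup$.*

The sufficiency of a second moment is simple, and we settle it first.

**Proof of sufficiency in Theorem 2.1.** By (2.1), the numbers $\lambda_j=\mathbf E\langle X,\psi_j\rangle^2$ are summable. If they all vanish, the result follows from (F1). Otherwise take $\tau\in(0,\max_j\lambda_j)$ different from every $\lambda_j$, and let $A_\tau=\{j:\lambda_j>\tau\}$. Choose $q$ with $\sum_{j>q}\lambda_j<\tau$.

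Apply the law of large numbers to each of the first $q$ energies and to the sum of all the others. With probability tending to one, $A_\tau$ is exactly the set of indices $j\le 2^{J_n}$ with energy above $n\tau$, and so it is one of the $S_d$. By (F1), $\limsup\mathbf ER_n\le L^*_{A_\tau}$. As $\tau\downarrow0$, the sets $A_\tau$ exhaust the coefficients that are not almost surely zero, and $L^*_{A_\tau}\to L^*$ by martingale convergence. ■

This argument also provides a remedy for the failures in Theorem 2.3.

COROLLARY 2.1. *Assume (1.1). If the indices are ranked by $\sum_{i=1}^nX_{ij}^2/(1+\|X_i\|^2)$, and nothing else is changed, the resulting rule is consistent for every distribution.*

**Proof** Repeat the argument with $\lambda_j=\mathbf E\{\langle X,\psi_j\rangle^2/(1+\|X\|^2)\}$. ■

## 3. Stone's lemma averaged over the number of neighbors.

### 3.1. *Two geometric lemmas.*

Stone's lemma says that a point of $\mathbb R^d$ is among the $k$ nearest neighbors of at most $\gamma k$ others, with $\gamma$ exponential in $d$. This is of no use for consistency when $d\to\infty$. Györfi, Pestov, Walk, and Weiss [10] show that a mean square bound on the frequency with which points are selected can replace the uniform one. We prove such a bound, with a constant close to one, after averaging over enough values of $k$. The underlying idea, that neighborhoods of spheres cannot carry much mass at many scales, appears in another form in Hochman [11].

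Take $N$ distinct points in $\mathbb R^d$ and integers $N>k_1>\cdots>k_T\ge1$. For each point $x$, order the others by distance from $x$, breaking ties arbitrarily. Let $B_s(x)$ consist of the first $k_s$, and let $r_s(x)$ be the distance to the last of these. Call $x$ *regular* if $r_s(x)>9r_{s+1}(x)$ for all $s<T$. Define

$$w_s(y)=\frac1{k_s}\operatorname{Card}\{x\text{ regular}:y\in B_s(x)\},\qquad\bar w=\frac1T\sum_{s=1}^Tw_s.$$

LEMMA 3.1. *We have*

$$\frac1N\sum_y\bar w(y)^2\le1+\frac1{k_T}+\frac{5^{d+1}}{\sqrt T}.$$

**Proof** Using a maximal $1/2$-separated subset of the unit sphere, partition $\mathbb R^d\setminus\{0\}$ into $\gamma\le5^d$ cones, within each of which all angles are less than $\pi/3$. For each cone $C$, at most $k_s$ points $x\in y+C$ satisfy $y\in B_s(x)$. Indeed, the one farthest from $y$ is strictly closer to all the others than to $y$. This is Stone's argument, and it gives

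$$w_s\le\gamma,\qquad\sum_yw_s(y)\le N,\qquad\sum_yw_s(y)^2\le\gamma N.\tag{3.1}$$

Next, suppose that $z$ is regular, $s<t$, and $B_s(x)$ meets $B_t(z)$. All $k_s+1$ points of $B_s(x)\cup\{x\}$ lie within $r_t(z)+2r_s(x)$ of $z$. Hence $9r_t(z)<r_s(z)\le r_t(z)+2r_s(x)$, so that

$$r_t(z)<r_s(x)/4.\tag{3.2}$$

*Points near boundaries.* Fix $u\le T$ and put

$$\rho_u(y)=\max\{r_u(z):z\text{ regular},\ y\in B_u(z)\},$$

with $\max\emptyset=0$. Say that a pair $(x,s)$ *grazes* $y$ if $x$ is regular, $s<u$, $y\in B_s(x)$, and $r_s(x)-|x-y|\le\rho_u(y)$. Give this pair the weight $1/k_s$, and let $b_u(y)$ be the total weight of the pairs grazing $y$. We claim that

$$\sum_yb_u(y)^2\le3\gamma TN.\tag{3.3}$$

Split $b_u(y)$ according to the cone containing $x-y$. By the Cauchy–Schwarz inequality, the left side of (3.3) is at most $\gamma$ times the sum of $1/(k_sk_t)$ over all $(y,x,s,z,t)$ such that $(x,s)$ and $(z,t)$ graze $y$, and $x-y$ and $z-y$ lie in the same cone. The terms with $s=t$ sum to at most $\sum_{s,y}w_s(y)\le TN$, because each cone carries weight at most one for each $s$.

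Consider a term with $s<t$. Write $R=r_s(x)$, $r=r_t(z)$, $a=|x-y|$ and $\ell=|z-y|$. By (3.2), $r<R/4$ and $\rho_u(y)<r/4$. Thus $R-r/4\le a\le R$ and $3r/4\le\ell\le r$, and in particular $\ell\le a/2$. The angle condition gives

$$|x-z|^2\le a^2+\ell^2-a\ell\le(a-\ell/4)^2.$$

Since also $|x-z|\ge a-\ell>0$, we obtain

$$\tfrac3{16}\,r_t(z)\le r_s(x)-|x-z|\le\tfrac54\,r_t(z).$$

It follows that $z\in B_s(x)$. Moreover, $(x,s,z)$ determines $t$, because $z$ is regular and the two constants have ratio $20/3<9$. For given $(x,s)$ there are thus at most $k_s$ choices of $(z,t)$, and then at most $k_t$ choices of $y$. The terms with $s<t$ therefore sum to at most $TN$, and so do those with $s>t$. This proves (3.3).

*Conclusion.* For $s<u$, the sum $\sum_yw_s(y)w_u(y)$ counts the triples $(x,z,y)$ with $x,z$ regular and $y\in B_s(x)\cap B_u(z)$, each with weight $1/(k_sk_u)$. Those with $z\in B_s(x)\cup\{x\}$ contribute at most $N(1+1/k_T)$. For the others, $|x-z|\ge r_s(x)$, so

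$$r_s(x)-|x-y|\le|y-z|\le\rho_u(y),$$

and $(x,s)$ grazes $y$. By (3.1) and (3.3), their contribution, summed over $s<u$, is at most $\sum_yw_u(y)b_u(y)\le\gamma N\sqrt{3T}$. Altogether,

$$T^2\sum_y\bar w(y)^2\le\gamma TN+T^2N(1+1/k_T)+2\gamma TN\sqrt{3T},$$

and the lemma follows. ■

The next lemma shows that few points are irregular when distances range over a limited number of scales. The density assumption serves to provide this limit.

LEMMA 3.2. *Suppose that $k_s=Mk_{s+1}$ for all $s<T$, and let $H\ge1$ be an integer. At most $37^dTHN/M$ irregular points satisfy $2^{-H}<r_T(x)\le r_1(x)\le1$.*

**Proof** Each such point belongs, for some $s<T$ and some $h\in\{2^{-H},\ldots,2^{-1}\}$, to the set

$$E=\{x:h<r_{s+1}(x)\le2h,\ r_s(x)\le18h\}.$$

Let $E'$ be a maximal subset of $E$ with mutual distances greater than $h$. The closed balls of radius $h$ centered in $E'$ cover $E$, and each contains at most $k_{s+1}$ points. The concentric balls of radius $18h$ each contain at least $k_s$ points, and by a volume comparison no point lies in more than $37^d$ of them. Hence $\operatorname{Card}E\le k_{s+1}\operatorname{Card}E'\le37^dN/M$. ■

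### 3.2. *Proof of Theorem 2.2 (i) and (ii).*

First observe that (2.2) implies

$$\frac1{n\log\log n}\sum_{i=0}^n\|X_i\|^2\to0\quad\text{in probability}.\tag{3.4}$$

Indeed, $n\mathbf P\{\|X\|>n\}\to0$ because $\mathbf E\|X\|<\infty$. Also, $\mathbf E\{\|X\|^2\mathbf 1_{[\|X\|\le n]}\}=o(\log\log n)$ by dominated convergence. Markov's inequality then gives (3.4).

Let coefficient $j_0$ have a density, and fix $\varepsilon>0$. By martingale convergence and Lipschitz approximation, there are a finite set $F\ni j_0$ and a $[0,1]$-valued function $h$, Lipschitz for $\|\cdot\|_F$, such that $f=|\eta-h|$ satisfies $\mathbf Ef(X)^2\le\varepsilon^2$. We may assume that no coefficient in $F$ is almost surely zero. Choose $a>0$ with $2a<\mathbf E\langle X,\psi_j\rangle^2\le\infty$ for all $j\in F$.

*Restoring symmetry.* The ranking depends on the training curves but not on the test curve. To remove this asymmetry, take an independent threshold $\tau$ uniform on $[a,2a]$, and set

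$$S=\Big\{j\le2^{J_n}:\sum_{i=1}^nX_{ij}^2>n\tau\Big\},\qquad S^+=\Big\{j\le2^{J_n}:\sum_{i=0}^nX_{ij}^2>n\tau\Big\}.$$

Given the curves, these sets differ only if $n\tau$ falls in a union of intervals of total length at most $\|X_0\|^2$. Therefore

$$\mathbf P\{S\ne S^+\}\le\mathbf E\min\{1,\|X_0\|^2/(na)\}\to0.$$

Let $\Omega_n$ be the event that $F\subset S^+$ and $\operatorname{Card}S^+\le\frac14\log\log n$. Then $\mathbf P(\Omega_n)\to1$. The inclusion follows from the law of large numbers. The bound on the cardinality is automatic in case (ii), and in case (i) it follows from (3.4), since $\operatorname{Card}S^+\le\sum_{i=0}^n\|X_i\|^2/(na)$.

Put

$$T=\lfloor(\log n)^{0.9}\rfloor,\qquad M=\lfloor\exp((\log n)^{0.1}/2)\rfloor,\qquad k_s=M^{T+1-s}\le\sqrt n,$$

and draw $\sigma$ uniformly from $[T]$, independently of everything else. Whenever $S$ is nonempty, it is one of the $S_d$. Hence

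$$\mathbf ER_n\le\mathbf P\{g_{S^+,k_\sigma}(X_0)\ne Y_0\}+o(1).\tag{3.5}$$

*Applying the lemmas.* On $\Omega_n$, the projections of $X_0,\ldots,X_n$ on the coordinates in $S^+$ are almost surely distinct. We apply Subsection 3.1 to these $N=n+1$ points, with $H=\lceil2\log_2n\rceil$. Uniformly in $d\le\frac14\log\log n$,

$$5^{d+1}/\sqrt T\to0\quad\text{and}\quad37^dTH/M\to0,$$

the first because $(\log5)/4<0.45$. Moving $X_i$ to the front of the sequence changes neither its law, nor $S^+$, nor the order used to break ties among the other points. An expectation concerning $X_0$ and its neighbors may therefore be averaged over all $N$ points.

Projection reduces distances, so $r_1(X_0)\to0$ in probability by (F3). For Lebesgue-almost every $t$, we have $n\mathbf P\{|X_{1j_0}-t|\le n^{-2}\}\to0$. By dominated convergence, with probability tending to one,

$$r_T(X_0)\ge\min_{1\le i\le n}|X_{ij_0}-X_{0j_0}|>n^{-2}\ge2^{-H}.$$

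Lemma 3.2 now shows that $X_0$ is regular with probability tending to one.

Let $\mathcal N$ be the set of indices of the $k_\sigma$ neighbors of $X_0$. Since $0\le f\le1$, symmetry, the Cauchy–Schwarz inequality and Lemma 3.1 give

$$\mathbf E\Big\{\frac1{k_\sigma}\sum_{i\in\mathcal N}f(X_i)\Big\}=\mathbf E\Big\{\mathbf 1_{\Omega_n}\frac1N\sum_{i=0}^n\bar w(X_i)f(X_i)\Big\}+o(1)\le\varepsilon+o(1).\tag{3.6}$$

*The probability of error.* With $\hat\eta=k_\sigma^{-1}\sum_{i\in\mathcal N}Y_i$, we have

$$|\hat\eta-\eta(X_0)|\le\frac1{k_\sigma}\Big|\sum_{i\in\mathcal N}(Y_i-\eta(X_i))\Big|+\frac1{k_\sigma}\sum_{i\in\mathcal N}f(X_i)+\max_{i\in\mathcal N}|h(X_i)-h(X_0)|+f(X_0).$$

The set $\mathcal N$ is chosen without the labels, so the first term has expectation at most $M^{-1/2}$. The second is controlled by (3.6). The third is at most $1$, and on $\Omega_n$ it is at most a constant times $r_1(X_0)$, so its expectation tends to zero. The fourth has expectation at most $\varepsilon$. By (F2) and (3.5), $\limsup\mathbf ER_n\le L^*+4\varepsilon$. ■

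Sufficiency in Theorem 2.2 (iii) follows from part (i).

## 4. Counterexamples.

### 4.1. *From bounded distributions to heavy tails.*

Let $(q_n)$ be a nondecreasing sequence of integers with $q_n\ge2$. We call a pair $(Z,Y)$ an *$\varepsilon$-trap for $(q_n)$* if it has the following properties.

- **(T1)** $Z$ is bounded, $Y$ is a function of $Z$, and $\mathbf P\{Y=1\}\ge1/2-\varepsilon$.
- **(T2)** $\mathbf P\{Y=1\mid\langle Z,\psi_j\rangle,\ j\ge2\}\le1/2$ almost surely.
- **(T3)** For rules trained on $n$ copies of $(Z,Y)$,
$$\limsup_{n\to\infty}\mathbf E\Big\{\sup_{S\supset[q_n],\ k\le n}\mathbf P\{g_{S,k}(Z_0)=1,\ Y_0=1\mid\text{training sequence}\}\Big\}\le\varepsilon.$$

Thus no rule beats the constant guess $0$ without the first coefficient, and nearest neighbor rules that use all of the first $q_n$ coefficients miss most of class $1$.

PROPOSITION 4.1. *For every $\varepsilon>0$, an $\varepsilon$-trap exists in each of the following cases:*

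*(a) $q_n\to\infty$;*

*(b) $q_n=\lceil5c_0\log\log n\rceil$ for large $n$, where $c_0=68\cdot10^6$.*

*In case (b) it can be chosen so that every finite family of coefficients has a bounded joint density.*

The proposition is proved in Subsection 4.2.

**Proof of Theorem 2.3.** We first choose $(q_n)$ as in Proposition 4.1, with $q_n\le2^{J_n}$ for large $n$, and such that

$$\liminf_{n\to\infty}\Phi(5\sqrt{nq_n})/n=0.\tag{4.1}$$

In case (b), take the sequence of Proposition 4.1 (b), and note that $5c_0<2^{29}$. The largest $n$ with $5\sqrt{nq_n}\le t$ is of order $t^2/\log\log t$, so (4.1) follows from the failure of (2.3).

In case (a), choose $t_i$, $i\ge2$, with $\Phi(t_i)\le t_i^2/i^2$. Take them so large that the integers $a_i=\lfloor t_i^2/(25i)\rfloor$ are positive and strictly increasing, and $2^{J_n}\ge i$ for all $n\ge a_i$. Put $q_n=i$ for $a_i\le n<a_{i+1}$, and $q_n=2$ for $n<a_2$. At $n=a_i$, the ratio in (4.1) is at most $50/i$.

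We may assume $\varepsilon<1/4$. By (4.1), there are integers $n_1<n_2<\cdots$ with

$$\sum_l\frac l{n_l}\le\varepsilon\quad\text{and}\quad\sum_l\frac l{n_l}\Phi(5\sqrt{n_lq_{n_l}})<\infty.\tag{4.2}$$

Let $(Z,Y')$ be an $\varepsilon$-trap, rescaled so that $\|Z\|\le1$. Independently, let $\Theta$ equal $l\ge1$ with probability $l/n_l$, and $0$ otherwise. Define

$$(X,Y)=\begin{cases}(Z,Y')&\text{if }\Theta=0,\\ \big(Z+4\sqrt{n_l}\,(\psi_2+\cdots+\psi_{q_{n_l}}),\ 0\big)&\text{if }\Theta=l\ge1.\end{cases}$$

By (4.2), $\mathbf E\Phi(\|X\|)<\infty$. Since $\Theta=0$ exactly when $\|X\|\le1$, we have $L^*=0$. Bounded joint densities are preserved under this mixture of translations.

Let $n_l/2\le n\le n_l$, with $l$ large. With probability at least $1-e^{-l/2}$, some training curve has $\Theta=l$. The indices $2,\ldots,q_n$ then have energy at least $9n_l$, while index $1$ has energy at most $n$. So each $S_d$ either omits $1$ or contains $[q_n]$. We bound the error conditionally on the test curve having $\Theta=0$.

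If $S_d$ omits $1$, this error is at least $\mathbf P\{Y'=1\}$ by (T2).

Suppose that $S_d\supset[q_n]$, and let $n'$ be the number of training curves with $\Theta=0$. These curves are within distance $2$ of the test curve, and all the others are farther away because of their second coefficient. For $k\le n'$, the rule therefore agrees with the one trained on these $n'$ copies of the trap, and $S_d\supset[q_{n'}]$. Increasing $k$ beyond $n'$ only adds votes for $0$.

Since $n'\to\infty$ in probability, (T1) and (T3) yield

$$\mathbf ER_n\ge(1-\varepsilon)(1/2-2\varepsilon)-o(1)$$

along these values of $n$. As $\varepsilon$ is arbitrary, the assertion with $\limsup$ follows.

For the last assertion, keep $(q_n)$ in case (b). In case (a), take any nondecreasing $q_n\to\infty$ that is eventually at most $\min(2^{J_n},\log n)$. Let $n_l=2^{l+l_0}$ with $l_0$ large. Then (4.2) holds for $\Phi(t)=t^p$ whenever $0<p<2$, and the intervals $[n_l/2,n_l]$ cover all large $n$. ■

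### 4.2. *Construction of the traps.*

Both constructions use the idea of Preiss [13] (see also [3, 6, 12]) that a set of small mass, placed at the centers of high-dimensional clusters, can dominate small balls. Here this must be arranged for every $k$, and with only $q_n$ coordinates. The following lemma handles all values of $k$ together.

LEMMA 4.1. *Let $(\Delta_i,Y_i)$, $1\le i\le n$, with $n\ge2$, be i.i.d. in $[0,\infty]\times\{0,1\}$. Put*

$$F_1(r)=\mathbf P\{\Delta_1\le r,\ Y_1=1\},\qquad F_0(r)=\mathbf P\{\Delta_1<r,\ Y_1=0\},$$

*and let $\nu_1(r),\nu_0(r)$ be the corresponding sample counts. Let $\theta>0$ and $r_0\le\infty$. If $F_1\le\theta F_0$ on $[0,r_0)$, then $3\nu_1\le\nu_0$ on $[0,r_0)$ with probability at least $1-32\theta$.*

**Proof** Assume $\theta\le1/32$. If the conclusion fails, it fails at $r=\Delta_i<r_0$ for some $i$ with $Y_i=1$. Given this observation, the counts $\nu_1',\nu_0'$ of the other $n-1$ must satisfy $3\nu_1'-\nu_0'\ge-2$. This has probability at most

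$$4\,\mathbf E2^{3\nu_1'-\nu_0'}=4\big(1+7F_1(r)-F_0(r)/2\big)^{n-1}\le4e^{-(n-1)F_1(r)/(4\theta)}.$$

Integrating against $dF_1(r)$ and summing over $i$ gives at most $4n\int_0^\infty e^{-(n-1)v/(4\theta)}dv\le32\theta$. ■

**Example 1: Arbitrarily slow growth of the dimension.** We prove Proposition 4.1 (a). The distribution has $Q$ components. In each, the rule is misled unless $k/n$ lies in an exceptional set, and the exceptional sets of different components are disjoint.

*The distribution.* Let $Q\ge3$ be odd, and put $p=1/2-1/(2Q)$. For $l\ge0$, put $\varepsilon_l=2^{-l}/Q$ and $d_l=\varepsilon_l^{-2}$. Draw a component $c$ uniformly from $[Q]$. Given $c$, draw the following variables independently.

- Draw $u$ uniformly from $[K_c]$, where $K_c$ is a multiple of $Q$. Set $U=3c+u/K_c$. Let $G=1$ if $u\bmod Q\in[(Q-1)/2]$, and $G=0$ otherwise.
- For $l\ge1$, draw $I_l$ uniformly from $[N_{c,l}]$.
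- For $l\ge1$, let $V_l$ equal $h_l=(\psi_2+\cdots+\psi_{d_l+1})/d_l$ with probability $\varepsilon_l$, and each of $\psi_2,\ldots,\psi_{d_l+1}$ with probability $(1-\varepsilon_l)/d_l$.

Define

$$Z=U\psi_1+\sum_{l\ge1}\delta_l(2d_l)^{-I_l}V_l,\qquad Y=G\,\mathbf 1_{[V_l\ne h_l\text{ for all }l]}.$$

Let $Z^{(l)}$ be the sum truncated after term $l$, with $Z^{(0)}=U\psi_1$. It takes finitely many values. Put

$$\pi_{c,0}=\frac1{QK_c},\qquad\pi_{c,l}=\pi_{c,l-1}\frac{1-\varepsilon_l}{d_lN_{c,l}},\qquad E_{c,l}=\big[\varepsilon_{l+1}^3\pi_{c,l},\ 4\varepsilon_l^{-2}\pi_{c,l}\big].$$

Choose the integers $K_c$ and $N_{c,l}$ successively, in lexicographic order of $(l,c)$, so large that:

- $\pi_{c,0}\le1/(4Q^4)$;
- each interval $E_{c,l}$ lies strictly to the left of all the preceding ones;
- $q_n\ge d_{l+1}+1$ whenever $n\ge1/\pi_{c,l}$.

Next choose $\delta_l>0$ recursively so that $\sum_{l'>l}\delta_{l'}<\gamma_l/4$ for all $l\ge0$. Here $\gamma_l$ is the smallest gap in the finite set of distances, zero included, between values of $Z^{(l)}$. Then $Z$ determines every $Z^{(l)}$, hence $U$ and all the pairs $(I_l,V_l)$. For a class $1$ point $z$ in component $c$, we have $\mathbf P\{Z^{(l)}=z^{(l)}\}=\pi_{c,l}$. Moreover, if $S$ contains all the coordinates used by $Z^{(l)}$, then any three values of $Z$ satisfy

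$$\|z^{(l)}-x^{(l)}\|<\|z^{(l)}-y^{(l)}\|\ \Longrightarrow\ \|z-x\|_S<\|z-y\|_S.\tag{4.3}$$

Property (T1) holds with $\varepsilon=1/Q$. Property (T2) holds because $G$ is Bernoulli$(p)$ given $c$ and all the pairs $(I_l,V_l)$.

To check (T3), take a class $1$ test point $z$ in component $c$ and a set $S\supset[q_n]$. Suppose that $k/n\notin\bigcup_lE_{c,l}$. There are two cases.

*Case 1: $k/n>4Q^2\pi_{c,0}$.* By (4.3), the neighbors are all the training points whose value of $U$ lies in some interval, together with points at no more than two further values. Any run $I$ of consecutive values in a component $c'$ satisfies

$$\mathbf P\{U\in I,\ G=1\}\le p\,\mathbf P\{U\in I\}+Q\pi_{c',0}.$$

Since $U$ takes finitely many values, the number of votes for $1$, divided by $n$, is at most

$$\frac k{2n}-\frac k{2Qn}+(Q+2)\sum_{c'}\pi_{c',0}+o_{\mathbf P}(1).$$

The sum is over the components met by the neighbors, and the remainder is uniform in $z$, $S$ and $k$.

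If only $c$ is met, then $k/(2Qn)>2Q\pi_{c,0}>(Q+2)\pi_{c,0}$. Otherwise all the training points of component $c$ are neighbors, so $k/(2Qn)\ge1/(2Q^2)-o_{\mathbf P}(1)$, while the third term is at most $(Q+2)/(4Q^3)<1/(2Q^2)$. Outside one event of vanishing probability, the vote is therefore $0$ throughout Case 1.

*Case 2: for some $l\ge1$,*

$$4\varepsilon_l^{-2}\pi_{c,l}<k/n<\varepsilon_l^3\pi_{c,l-1}.\tag{4.4}$$

Then $n\varepsilon_l^3\pi_{c,l-1}\ge1$. Call any $l$ with this property *active*. For active $l$ we have $q_n\ge d_l+1$, so (4.3) applies to both $l-1$ and $l$.

The points with $Z^{(l-1)}=z^{(l-1)}$ come first in order of distance from $z$. Divide them into cells according to $(I_l,V_l)$, and let $(i,\psi_a)$ be the cell of $z$. For a cell $(i',V)$, put $t=(2d_l)^{i-i'}$. Then

$$1-\|\psi_a-tV\|^2=\begin{cases}t(2-t)&\text{if }V=\psi_a,\\t(2-t)/d_l&\text{if }V=h_l,\\-t^2&\text{otherwise.}\end{cases}$$

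By (4.3), the cells nearest to $z$ are therefore, in strict order,

$$(i,\psi_a),\ (i,h_l),\ (i+1,\psi_a),\ (i+1,h_l),\ \ldots,\ (N_{c,l},h_l).$$

Call this list, without its first cell, the *ray*. For each active $l$, consider four events. Their failure probabilities are computed given $c$ and given that the test label is $1$.

1. $N_{c,l}-i+1\ge\varepsilon_lN_{c,l}$. This fails with probability at most $\varepsilon_l$.
2. The number $\nu$ of training points in the cell of $z$ is at most $n\pi_{c,l}/\varepsilon_l$. By Markov's inequality, this fails with probability at most $\varepsilon_l$.
3. The ray contains at least $n\varepsilon_l^3\pi_{c,l-1}$ training points. On the first event, its expected count is at least $n\varepsilon_l^2\pi_{c,l-1}\ge1/\varepsilon_l$. Chebyshev's inequality then bounds the failure probability by $4\varepsilon_l$.
4. In every initial segment of the training points on the ray, at most a quarter of the labels are $1$. On the ray, each cell $(i'+1,\psi_a)$ is preceded by $(i',h_l)$, which has label $0$ and is at least $1/\varepsilon_l$ times heavier. Apply Lemma 4.1, with $\Delta$ the position of the cell on the ray and $\Delta=\infty$ off the ray. The failure probability is at most $32\varepsilon_l$.

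On these events, every $k$ in (4.4) satisfies $k\ge3\nu$, and the neighbors lie in the cell of $z$ or on the ray. The number of votes for $1$ is then at most $\nu+(k-\nu)/4\le k/2$, and the vote is $0$.

The events can be taken independent of the choice of $S$ and $k$, since Lemma 4.1 involves only cell counts. They hold for all active $l$ with probability at least $1-38/Q$. Finally, each value of $k/n$ is exceptional for at most one component, which has probability $1/Q$. Hence (T3) holds with $\varepsilon=39/Q$, and $Q$ is arbitrarily large. ■

**Example 2: Bounded densities in dimension of order $\log\log n$.** We prove Proposition 4.1 (b). The distribution lives near a tree whose first $2\lceil\log n\rceil$ levels fit into $q_n$ coordinates.

*The tree.* Fix $0<\theta<1/32$, and put $p=1/2-\theta$, $\beta=0.9$ and $\kappa=10^{-3}$. Let $N_i=(i+i_0)^2$, with the integer $i_0\ge1$ so large that $\sum_{i\ge1}1/N_i\le\theta^2$. Consider infinite words $\omega$ with $\omega_i\in[N_i]$. The *key* of $\omega$ at level $i$ is $(i,\omega_{i-7},\ldots,\omega_i)$, where nonpositive indices are omitted.

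For $b\ge0$, call $\{2^b+1,\ldots,2^{b+1}\}$ *block* $b$. Let $b(i)$ be the least $b$ with $2^b\ge c_0\log(i+i_0)$. There are at most $(i+i_0)^{17}$ keys of level at most $i$. So the levels with $b(i)=b$ have at most $\exp(\kappa^22^b/4)$ keys in total.

By Hoeffding's inequality, two independent normalized sign vectors in block $b$ have inner product exceeding $\kappa$ in absolute value with probability at most $2\exp(-\kappa^22^b/2)$. By a union bound, we can assign to each key of level $i$ a unit vector supported on block $b(i)$, so that vectors of distinct keys have inner product at most $\kappa$ in absolute value. Write $v_i(\omega)$ for the vector assigned to the key of $\omega$ at level $i$.

*The distribution.* Let $i(b)$ be the largest $i$ with $b(i)\le b$, or $0$ if there is none. Draw the following variables independently.

- The word $\omega$ has independent uniform letters.
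- The depth $D$ satisfies $\mathbf P\{D=i\}=1/(\theta N_{i+1})$ for $i\ge0$. The remaining probability, at least $1-\theta$, goes to $D=\infty$.
- The variable $U$ is uniform on $[0,1]$.
- The noise $\xi=\sum_{j\ge2}\xi_j\psi_j$ has independent coefficients, uniform on nondegenerate intervals centered at $0$. The intervals are so short that, for every $b$, the part of $\xi$ in blocks $b,b+1,\ldots$ has norm at most $\kappa\beta^{i(b)+1}$.

Put $c_1=(1-\theta)/(N_1\cdots N_{40})$ and take an integer $K\ge2/(\theta c_1)$. Let $G=1$ if the fractional part of $KU$ is less than $p$, and $G=0$ otherwise. Define

$$Z=U\psi_1+\sum_{1\le i\le D}\beta^iv_i(\omega)+\xi,\qquad Y=G\,\mathbf 1_{[D=\infty]}.$$

Because of $U$ and $\xi$, every finite family of coefficients has a bounded joint density. If $D=\infty$, the middle term has norm at least $0.9\beta^{i(b)}$ in each block $b$ used by the tree. If $D<\infty$, it vanishes in all but finitely many blocks. So $D=\infty$ exactly when the norm of $Z$ in block $b$ exceeds $\beta^{i(b)}/2$ for infinitely many $b$. Thus $Y$ is a function of $Z$, and (T1) holds with $\varepsilon=2\theta$. Property (T2) holds because $U$ is independent of the other coefficients.

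*A comparison of distances.* Put $l_n=\lceil\log n\rceil$. Block $b(i)$ ends before index $4c_0\log(i+i_0)$. For large $n$, the blocks of all levels $i\le2l_n$ therefore lie in $[q_n]$.

Fix a class $1$ test point $z$, with word $\omega$. Let $\omega'$ first differ from $\omega$ at letter $l+1$, where $1\le l<l_n$, and take any values $U',\xi'$. Let $z'$ be the point with parameters $(\omega',\infty,U',\xi')$, and let $z''_l$ be the point with parameters $(\omega,l-1,U',\xi')$. We claim that, for large $n$,

$$\|z-z''_l\|<\|z-z'\|_{[q_n]}.\tag{4.5}$$

The points $z'$ and $z''_l$ coincide on the coordinates before block $b(l)$, all of which belong to $[q_n]$. On the remaining coordinates, measure lengths in units of $\beta^{l+1}$. The noise changes either distance by at most $2\kappa$.

The tree part of $z-z''_l$ is $\sum_{i\ge l}\beta^iv_i(\omega)$. Its squared length is at most

$$\beta^{-2}\Big(\frac1{1-\beta^2}+100\kappa\Big)<2.58^2.$$

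The tree part of $z-z'$ is $\sum_{i>l}\beta^i(v_i(\omega)-v_i(\omega'))$. Terms with equal keys vanish, and the keys differ for $l+1\le i\le l+8$. Its squared length is therefore at least

$$\frac{2(1-\beta^{16})}{1-\beta^2}-400\kappa>2.85^2.$$

Restriction to $[q_n]$ reduces this length by at most $20\beta^{l_n}$. This proves (4.5). The same lower bound shows that $\|z-z'\|_{[q_n]}>2$ if the words differ at the first letter.

*Counting votes.* For a training point, define

$$\Delta_i=\begin{cases}\|z-Z_i\|_{[q_n]}&\text{if }Y_i=1,\\\|z-Z_i\|&\text{if }Y_i=0.\end{cases}$$

As an exception, put $\Delta_i=\infty$ for class $1$ points whose word shares its first $l_n$ letters with $\omega$. The sample contains such a point with probability at most $n4^{-l_n}=o(1)$. We use the notation of Lemma 4.1.

Let $r<2$. By (4.5) and independence,

$$F_1(r)\le\sum_{l=1}^{l_n-1}\frac{\mathbf P\{\|z-z''_l\|<r\}}{N_1\cdots N_l},$$

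where the probability is over $(U',\xi')$. A training point has depth $l-1$ and shares its first $l-1$ letters with $\omega$ with probability $1/(\theta N_1\cdots N_l)$. It then has label $0$ and is distributed as $z''_l$. These events are disjoint for different $l$, so $F_1(r)\le\theta F_0(r)$. By Lemma 4.1, $\nu_1\le\nu_0$ on $[0,2)$ with probability at least $1-32\theta$.

Now let $r\ge2$, and put $P(r)=\mathbf P\{\|z-Z\|<r\}$. Every point with $D=\infty$ that shares its first $40$ letters with $\omega$ is at distance less than $2$ from $z$, so $P(r)\ge c_1$. Also,

$$\|z-Z\|^2-\|z-Z\|_{[q_n]}^2\le\alpha_n^2$$

for some deterministic $\alpha_n\to0$. Given $(\omega,D,\xi)$, the events $\|z-Z\|<r$ and $\|z-Z\|_{[q_n]}\le r$ correspond to two intervals of values of $U$, whose lengths differ by at most $2\alpha_n$. In any interval, the set $\{G=1\}$ has measure at most $p$ times the length, plus $1/K$. Hence

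$$F_0(r)-F_1(r)\ge(1-p)P(r)-p\big(P(r)+2\alpha_n\big)-\frac2K\ge\theta c_1-\alpha_n.$$

Empirical distribution functions converge uniformly, at a distribution-free rate. So $\nu_1\le\nu_0$ on $[2,\infty)$ with probability tending to one, uniformly in $z$.

Suppose finally that $\nu_1\le\nu_0$ on $[0,\infty)$ and that there is no exceptional point. Take any $S\supset[q_n]$ and any $k$. If some of the $k$ neighbors of $z$ have label $1$, let $r$ be the largest of their distances to $z$ for $\|\cdot\|_S$. There are at most $\nu_1(r)$ such neighbors. Each of the $\nu_0(r)$ class $0$ points with $\Delta_i<r$ is at distance less than $r$ for $\|\cdot\|_S$, and so is also a neighbor. Thus $g_{S,k}(z)=0$ for all these $S$ and $k$ simultaneously. Property (T3) holds with $\varepsilon=32\theta$, and $\theta$ is arbitrarily small. ■
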